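# Gradient Guidance Beyond the Regularization Barrier: An Analytic Continuation Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient guidance turns a pre-trained diffusion model into an optimizer: draw a batch, query the gradient at its mean, and guide the next batch with that gradient. Guo et al. proved that, with a frozen linear score, this loop converges to a regularized optimum when the regularization $\lambda$ exceeds the smoothness constant $L$. They concluded that global optima require fine-tuning. We ask what the same loop can reach when its guidance strength varies between rounds. We show that an explicit power-law schedule reaches the global optimum of *every real-analytic* concave $L$-smooth objective that has one. It does so by following a branch of repelling fixed points without any feedback. Smoothness alone does not suffice: schedules fixed in advance fail on almost every member of a family of Huber objectives. We also determine the cost of freezing the score. For quadratics whose maximizer is at distance $R$, the best accuracy obtainable from $N$ samples in sufficiently high dimension is $(1+o(1))\,\pi^2LR^2/(8\log^2N)$, even under adaptive tuning with full knowledge of the objective.

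## 1 Introduction

A diffusion model can be adapted to a reward by changing its weights or by adding guidance at inference time. Guidance leaves the model intact, so it matters how much it can achieve alone.

Guo, Yuan, Yang, Chen and Wang [1] studied this as an optimization problem. In whitened coordinates, and up to sampling noise, their Algorithm 1 moves the mean of the generated distribution by
$$\mu_0=0,\qquad \mu_{k+1}=\eta_k\nabla f(\mu_k).$$
Each round restarts from the pre-training distribution, so the gradients do not accumulate. For constant strength $\eta_k=1/\lambda$ with $\lambda>L$, the means converge to the maximizer of $f(x)-\lambda\|x\|^2/2$. A remark after Theorem 2 of [1] infers from the condition on $\lambda$ that guidance alone cannot reach a global maximum.

**Problem and Challenges.** The algorithm allows a different strength in each round, but the analysis in [1] does not use this freedom. We ask three questions. *(i)* Can a schedule of strengths pass the threshold $\lambda=L$? *(ii)* Which objectives allow it? *(iii)* How many samples does it take?

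The obstacle is instability. Beyond the threshold, the regularized optimum can become a repelling fixed point, with a multiplier that tends to $-\infty$ as $\lambda\to0$. A schedule fixed in advance cannot correct deviations from it.

**Scope and Contribution.** We leave the loop unchanged and vary only its tuning parameters.

- **Remove the barrier for analytic objectives.** A power-law schedule reaches the regularized optimum for arbitrarily small $\lambda$ (Theorem 1). This also holds for exact nonlinear scores under exact linear tilting. With linear scores, a single sequence of schedules, depending only on $L$ and the number of rounds, reaches the global optimum of every analytic objective (Theorem 2).
- **Prove a barrier for smooth objectives.** On a one-dimensional Huber family, every schedule leaves a constant average optimality gap, however many rounds it uses (Theorem 3).
- **Determine the sample cost.** On quadratics, accuracy $\varepsilon$ costs $\exp\big(\frac\pi2\sqrt{LR^2/(2\varepsilon)}\big)$ samples, up to polynomial factors (Theorem 4).

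## 2 Related Works

**Guidance as Optimization.** The closest work is [1]. Zhang et al. [2] reach unregularized optima with a frozen denoiser through a different algorithm, which carries its iterate from one gradient query to the next. Their comparison with [1] still describes score updates as necessary for the loop studied here. Moitra, Risteski and Rohatgi [3] show that linear tilts can be sampled by shifting the input of the score, and we use their identity for nonlinear scores. To our knowledge, neither convergence beyond $\lambda=L$ for general analytic objectives nor a lower bound over schedules was known for this loop.

**Delayed Bifurcations.** A slowly varying analytic system can remain near an equilibrium for some time after it loses stability. This was established by Neishtadt [4] and, for period doubling of maps, by Baesens [5] and Fruchard and Schäfke [6]. We borrow from [6] the strategy of constructing a holomorphic solution of the difference equation. For a given parameter ramp, complex singularities generally limit the delay. Our addition is one family of ramps that gives unlimited delay for all analytic concave objectives, in any dimension.

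**Summation and Stabilized Iterations.** Our schedule is motivated by the summation methods of Le Roy, Lindelöf and Mittag-Leffler [7]. On quadratics, the loop is a Runge–Kutta scheme in Horner form. Chebyshev versions of such schemes, and their internal instability, are classical [8]. Theorem 4 finds the optimal noise exponent over all polynomials and all feedback rules. Its proof adapts Boas's interpolation formula [9].

## 3 Preliminaries: The Guidance Loop

**Linear Scores.** Let $\bar\mu,\bar\Sigma$ be the mean and covariance of the pre-training data. Linear score matching learns the score of $X_0\sim\mathcal N(\bar\mu,\bar\Sigma)$. The look-ahead guidance of [1] is
$$\texttt G_{loss}(x_t,t)=-\beta(t)\nabla_{x_t}\big(y-g^\top\mathbb E[X_0\mid x_t]\big)^2 .$$
Let $Y=g^\top X_0+\mathcal N(0,\sigma^2)$ and $\beta(t)=1/(2\operatorname{Var}(Y\mid X_t))$. As the diffusion horizon tends to infinity, the guided output has the law of $X_0$ given $Y=y$ [1, Appendix B].

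Write $\bar\Sigma=UU^\top$ with $U$ of full column rank $d$, and represent the point $\bar\mu+Ux$ by $x\in\mathbb R^d$. Parametrize the target by a *strength* $\eta\in\mathbb R$, through $y=g^\top\bar\mu+\eta(\sigma^2+g^\top\bar\Sigma g)$. With gradients also expressed in the new coordinates, the output law is
$$\mathcal N\Big(\eta g,\ I-\frac{gg^\top}{\sigma^2+\|g\|^2}\Big).\tag{1}$$

**Exact Scores.** Theorem 1 also covers any data distribution on the unit ball of $\mathbb R^d$. Let $\mathsf s_t$ be its exact score under $X_t\mid X_0\sim\mathcal N(\alpha_tX_0,(1-\alpha_t^2)I)$. Its tilt by $e^{g^\top x}$ has score
$$g/\alpha_t+\mathsf s_t\big(x+(1-\alpha_t^2)g/\alpha_t\big)$$
by [3]. In this setting we guide by sampling the tilt by $e^{\eta g^\top x}$.

**The Loop.** In both settings the output mean is $\nabla\psi(\eta g)$. Here $\psi(g)=\|g\|^2/2$ for linear scores, and $\psi(g)=\log\mathbb E e^{g^\top X_0}$ for exact scores. The function $\psi$ is real-analytic and satisfies $0\preceq\nabla^2\psi\preceq I$.

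Round $k$ draws $B_k$ samples and queries $\nabla f$ at their average $\mu_k+\xi_k$. Thus
$$\mu_0=\nabla\psi(0),\qquad \mu_{k+1}=\Phi(\mu_k+\xi_k,\eta_k),\qquad \Phi(x,\eta):=\nabla\psi(\eta\nabla f(x)).\tag{2}$$
Given the past, $\xi_k$ has mean zero and second moment at most $d/B_k$. *Exact means* refers to the case $\xi_k=0$. As in [1], we assess the final mean $\mu_K$.

**Assumption 1.** The objective $f:\mathbb R^d\to\mathbb R$ is concave, and $\nabla f$ is $L$-Lipschitz.

**Notations.** We write $f^*=\sup f$ and
$$x_\lambda=\arg\max_x\{f(x)-\lambda\psi^*(x)\},$$
where $\psi^*$ is the convex conjugate of $\psi$. Since $\psi^*$ is strongly convex, $x_\lambda$ exists and is the unique fixed point of $\Phi(\cdot,1/\lambda)$. For linear scores it is the regularized optimum of [1].

## 4 A Primer on Strength Schedules

### 4.1 Constant Strength Stops at $\lambda=L$

Take linear scores and $f(x)=-\frac12(x-x^*)^\top H(x-x^*)$ with $0\preceq H\preceq LI$. Unrolling (2) gives
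$$x^*-\mu_K=p(H)x^*-\sum_{j=1}^Kc_jH^j\xi_{K-j},\tag{3}$$
where
$$p(h)=\sum_{j=0}^Kc_jh^j,\qquad c_0=1,\qquad c_j=(-1)^j\eta_{K-1}\cdots\eta_{K-j}.$$
With constant strength, $p$ is a partial sum of the geometric series for $(1+h/\lambda)^{-1}$. That series diverges at $h=L$ once $\lambda\le L$.

### 4.2 Motivating a Power-Law Schedule from Divergent Series

Identity (3) is Horner's rule. Any polynomial with $c_0=1$ and nonzero real coefficients is realized by $\eta_{K-j}=-c_j/c_{j-1}$. For example, $\eta_{K-j}=j^{-\delta}/\lambda$ gives the partial sums of
$$\sum_{j\ge0}\frac{(-h/\lambda)^j}{(j!)^{\delta}}.$$
Damping of this kind is a classical way to continue a power series beyond its disc of convergence. A general objective has no expansion like (3), but the example suggests the following schedule.

**Definition 1 (Power-Law Schedule).** For $K\ge2$ and $\delta>0$, set
$$\eta_k=\frac1{4L}\Big(\frac{K}{\sqrt K+K-1-k}\Big)^{\delta},\qquad B_k\ge dKe^{2\delta K},\qquad 0\le k<K.\tag{4}$$
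Exact means are also allowed. The final regularization is $\lambda=1/\eta_{K-1}=4LK^{-\delta/2}$.

## 5 Frozen Gradient-Guided Diffusion as Global Optimizer

### 5.1 Guidance Reaches Arbitrarily Small Regularization

**Theorem 1 (Convergence Beyond the Threshold).** *Let $f$ be real-analytic and satisfy Assumption 1. Use either linear or exact scores. Fix any $\lambda\in(0,L]$, and run (4) with $\delta=2\log(4L/\lambda)/\log K$. Then*
$$\mathbb E\|\mu_K-x_\lambda\|^2=O(1/K)\qquad(K\to\infty),$$
*with a constant depending on $f,\psi,L,\lambda$.*

**Remarks.** **(1)** No stability of $x_\lambda$ is assumed.

**(2)** Since $\psi^*\ge0$, we have $f(x_\lambda)\ge f(x)-\lambda\psi^*(x)$ for all $x$. With exact scores, the attainable values therefore approach the maximum of $f$ over the closed convex hull of the data support. No distribution on that support has a better mean.

### 5.2 Guidance Finds Unregularized Optima without Fine-Tuning

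**Theorem 2 (Convergence to Global Maxima).** *Use linear scores. Let $f$ be real-analytic, satisfy Assumption 1, and have a maximizer of norm at most $R$, where $R>0$. There exist $\delta_0>0$ and $K_0$, depending on $f,L,R$, such that for all $0<\delta\le\delta_0$ and $K\ge K_0$, schedule (4) gives*
$$f^*-\mathbb E f(\mu_K)\le 2LR^2K^{-\delta/2}.$$
*In particular, the single choice $\delta=1/\log\log K$ gives $\mathbb Ef(\mu_K)\to f^*$ for every such $f$.*

**Remark.** The maximizer may be degenerate or non-unique, and $f$ may have complex singularities arbitrarily close to $\mathbb R^d$. Negated least-squares, logistic, log-sum-exp and pseudo-Huber losses are all covered when their optima are attained.

**Proof Sketch.** Count rounds backward from the end by $s$. The schedule becomes
$$\eta(s)=\lambda^{-1}(1+s/\sqrt K)^{-\delta}.$$
This function maps the whole half-plane $\operatorname{Re}s\ge0$ into a sector of half-angle $\pi\delta/2$. For small $\delta$, the sector avoids every singularity of the regularization path.

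We then seek a bounded holomorphic orbit $u(s)=\Phi(u(s+1),\eta(s))$ near that path. The linearized operator is $I-JS$, where $S$ is the unit shift and $J$ is the Jacobian of $\Phi$. On bounded sequences, the spectrum of $S$ is the closed unit disc, so invertibility fails when a multiplier reaches $-1$. On bounded holomorphic functions in the half-plane, the spectrum lies in $[0,1]$. Concavity puts the multipliers in $(-\infty,0]$, so no product of the two spectra equals $1$, and the orbit exists.

Finally, the contraction in the early rounds outweighs the expansion in the late rounds. The actual iterates therefore end close to this orbit. Appendix A gives the full proof. ∎

## 6 Limits of Guidance without Fine-Tuning

This section uses linear scores.

### 6.1 Smoothness Alone Does Not Suffice

For $\theta\in[\frac12,1]$, define the Huber objective $f_\theta$ on $\mathbb R$ by
$$f_\theta(\theta)=0,\qquad f_\theta'(x)=\max\{-\tfrac18,\min\{\tfrac18,\theta-x\}\}.$$
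It satisfies Assumption 1 with $L=1$, and its maximizer is $\theta$.

**Theorem 3 (Barrier for Every Schedule).** *Use exact means, and let $\theta$ be uniform on $[\frac12,1]$. For every $K$ and all real $\eta_0,\dots,\eta_{K-1}$ chosen independently of $\theta$,*
$$\mathbb P_\theta(|\mu_K-\theta|\le u)\le8u\quad(0<u\le\tfrac18),\qquad \mathbb E_\theta[f_\theta^*-f_\theta(\mu_K)]\ge\tfrac1{384}.$$
*For any sequence of such schedules, the outputs converge to $\theta$ only on a null set of $\theta$.*

**Remark.** Gaussian smoothing makes $f_\theta$ analytic, preserves its maximizer and Assumption 1, and changes its gradient arbitrarily little. Thus no convergence rate can hold uniformly over analytic objectives, and some dependence on $f$ in Theorem 2 is necessary.

### 6.2 The Sample Cost of a Frozen Score

A *tuning rule* chooses the strengths $\eta_k\in\mathbb R$, the parameters $\sigma_k>0$ in (1), the batch sizes and the stopping round. It may use all samples drawn so far, private randomness, and complete knowledge of $f$.

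**Theorem 4 (Sharp Sample Exponent).** *Fix $L,R>0$ and put $\omega=\sqrt{LR^2/(2\varepsilon)}$. For all sufficiently small $\varepsilon$, the following hold.*

*(i) There is a concave $L$-smooth quadratic in dimension $O(\omega^6)$, with $\|x^*\|=R$, on which every tuning rule that draws at most $e^{\pi\omega/2}$ samples satisfies*
$$\mathbb P\big(f^*-f(\mu_K)\le\varepsilon\big)\le e^{-\omega}.$$

*(ii) In every dimension $d$, there is a fixed schedule using $O(d\omega^9e^{\pi\omega/2})$ samples such that, on every concave $L$-smooth quadratic with a maximizer of norm at most $R$,*
$$\mathbb P\big(f^*-f(\mu_K)\le\varepsilon\big)\ge1-1/\omega.$$

**Remarks.** **(1)** For $\log^6N\ll d\le N^{o(1)}$, the minimax accuracy with $N$ samples is therefore $(1+o(1))\pi^2LR^2/(8\log^2N)$.

**(2)** The batch sizes in the proof of Theorem 3 of [1], which fine-tunes the score, are polynomial in $K$. On quadratics, both loops reach the optimum, and fine-tuning reduces the sample cost from exponential to polynomial.

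**Proof Sketch.** By (3), accuracy requires $|zp(z^2)|\le1/\omega$ on $[-1,1]$ when $L=1$. The coefficients of $p$ amplify the noise, so the sample budget bounds this polynomial by roughly $\sqrt N$ on the unit disc. The substitution $z=\tanh\zeta$ turns the disc into a strip of half-width $\pi/4$. A Bernstein-type inequality in this strip forces $\sqrt N$ to be about $e^{\pi\omega/4}$, and $\sin(\omega\operatorname{artanh}z)$ attains that exponent. A supermartingale shows that scalar feedback cannot cancel the noise. Appendix B gives the full proof. ∎

## 7 Conclusion

The threshold $\lambda=L$ limits constant guidance strength. A varying strength passes it for every analytic objective, although no schedule fixed in advance works for all smooth ones. On quadratics, the remaining limitation is an exponential sample cost, whose exponent we determined.

These results describe what the loop can attain; the batch sizes are too large to recommend it in practice. They concern the output mean and assume exact simulation of the sampler. We have not determined whether Theorem 2 has an analogue for all $C^\infty$ objectives.

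## Appendix A: Proofs for Section 5

Put $x(\eta)=x_{1/\eta}$ for $\eta>0$, and $x(0)=\mu_0$. Define
$$F(v,\eta)=\Phi(x(\eta)+v,\eta),\qquad J(\eta)=D_vF(0,\eta).$$

### A.1 The regularization path in a sector

**Lemma 1.** *Let $f$ be real-analytic and satisfy Assumption 1. For each $\Lambda\ge1$ there are $\vartheta\in(0,\pi/4)$ and $\rho,C>0$ such that, on*
$$\Omega=\{\eta\in\mathbb C:0<|\eta|<2\Lambda,\ |\arg\eta|<2\vartheta\},$$

*(a) $x$ extends holomorphically, with $\|x\|\le C$;*

*(b) $F$ extends holomorphically to $\{\|v\|<2\rho\}\times\Omega$, with $\|F\|\le C\Lambda$;*

*(c) $\|(I-zJ(\eta))^{-1}\|\le C$ for all $z\in[0,1]$.*

*Under the hypotheses of Theorem 2, the constants $\vartheta,\rho,C$ can be chosen independently of $\Lambda$.*

*Proof.* For real $\eta\ge0$, the matrix $J=\eta\nabla^2\psi\,\nabla^2f$ is the product of a positive and a negative semidefinite matrix. Its spectrum lies in $(-\infty,0]$, so $I-zJ$ is invertible for $z\in[0,1]$.

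The analytic implicit function theorem and uniqueness of the fixed point show that $x$ is analytic at every $\eta\ge0$. Hence $x$ and $F$ extend to complex neighborhoods of $[0,2\Lambda]$ and $\{0\}\times[0,2\Lambda]$, respectively. Compactness gives (a)–(c) for small $\vartheta$ and $\rho$.

Under the hypotheses of Theorem 2, we have $\nabla f(x_\lambda)=\lambda x_\lambda$. Concavity gives
$$0\le f^*-f(x_\lambda)\le\lambda\,x_\lambda^\top(x^*-x_\lambda)\le\lambda R^2/4.\tag{5}$$
In particular $\|x_\lambda\|\le R$. We use two classical facts.

- *Curve selection* [10]. If $a$ is in the closure of a semianalytic set, there is a real-analytic arc $\gamma$, defined near $0$, with $\gamma(0)=a$ and $\gamma(t)$ in the set for small $t>0$.
- *Rellich's theorem* [11, II.6]. A real-analytic one-parameter family of symmetric matrices is locally of the form $Q(t)\operatorname{diag}(h_i(t))Q(t)^{-1}$, with all factors analytic.

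The semianalytic set $\{(\lambda,x):\lambda>0,\ \nabla f(x)=\lambda x\}$ is the graph of the bounded path $x_\lambda$. Apply curve selection at a limit point with $\lambda=0$. After an analytic reparametrization, the arc is $(t^m,X(t))$ for an integer $m\ge1$. Thus $x(\eta)=X(\eta^{-1/m})$ for large $\eta$. Since $\nabla f$ is holomorphic and bounded near $X(0)$, this proves (a) and (b) for large $|\eta|$, with uniform constants.

Now apply Rellich's theorem to $-\nabla^2f(X(t))$. Each eigenvalue is either identically zero or of the form $h_i(t)=a_it^{m_i}(1+O(t))$ with $a_i>0$. In the latter case,
$$\eta\,h_i(\eta^{-1/m})=a_i\eta^{1-m_i/m}(1+o(1)).$$
This has nonnegative real part for large $|\eta|$ in a sufficiently thin sector. There $|1+z\eta h_i|\ge1$ for $z\in[0,1]$, and $Q,Q^{-1}$ are bounded, which gives (c).

The first part of the proof covers the remaining bounded range of $|\eta|$. The extensions agree on their overlap by the identity theorem. ∎

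### A.2 The shift on a half-plane

Let $\mathcal H$ be the Banach space of bounded continuous maps $\{\operatorname{Re}s\ge0\}\to\mathbb C^d$ that are holomorphic in the interior, with the supremum norm. Let $(Sv)(s)=v(s+1)$. The spectrum of such shifts is familiar from the theory of composition operators [12]. We need a resolvent bound.

**Lemma 2.** *The spectrum of $S$ is contained in $[0,1]$. If $\operatorname{dist}(z,[0,1])=\kappa\in(0,\frac12]$, then $\|(z-S)^{-1}\|\le5\kappa^{-2}$.*

*Proof.* For $a\notin(-\infty,0]$, define
$$(T_av)(s)=\frac12\int_{\mathbb R}\frac{a^{1/2+it}\,v(s+\frac12+it)}{\cosh\pi t}\,dt .$$
Since $1/(2\cosh\pi t)\le e^{-\pi|t|}$, we have $\|T_a\|\le2|a|^{1/2}/(\pi-|\arg a|)$.

Move the line of integration of $\pi a^\zeta v(s+\zeta)/\sin\pi\zeta$ from $\operatorname{Re}\zeta=\frac12$ to $\operatorname{Re}\zeta=\frac32$. The only residue crossed is $-av(s+1)$, so $T_a+aST_a=aS$. As $T_a$ commutes with $S$, it follows that $(I+aS)^{-1}=I-T_a$.

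Taking $a=-1/z$ gives, for $z\notin[0,\infty)$,
$$\|(z-S)^{-1}\|\le\frac1{|z|}+\frac{2}{|z|^{3/2}|\arg z|}.$$
For $|z|>1$, the Neumann series gives the bound $1/(|z|-1)$. This proves the spectral claim, and also the estimate when $|z|\ge1+\kappa/2$.

Otherwise $|z|\ge\kappa$ and $|z||\arg z|\ge\big|z-|z|\big|\ge\kappa/2$. The displayed bound is then at most $\kappa^{-1}+4\kappa^{-3/2}\le5\kappa^{-2}$. ∎

### A.3 An exact orbit near the path

**Proposition 1.** *Let $\Lambda=\max\{1,1/\lambda\}$, take $\vartheta,\rho,C$ from Lemma 1, and let*
$$\eta(s)=\lambda^{-1}(1+s/n)^{-\delta},\qquad 0<\delta\le2\vartheta/\pi .$$
*There is $C_1=C_1(\vartheta,\rho,C)$ with the following property. If $n\ge C_1\Lambda^6$, then there are $u_j\in\mathbb R^d$, $j\ge0$, satisfying*
$$u_j=\Phi(u_{j+1},\eta(j)),\qquad\|u_j-x(\eta(j))\|\le C_1\Lambda^3/n .$$

*Proof.* Constants in $\lesssim$ depend only on $\vartheta,\rho,C$.

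**Step 1: slow variation.** For $\operatorname{Re}s\ge0$, we have
$$|\eta(s)|\le\Lambda,\qquad|\arg\eta(s)|\le\vartheta,\qquad|\eta'(s)|\le|\eta(s)|/n.$$
The open disc of radius $|\eta(s)|\sin\vartheta$ about $\eta(s)$ lies in $\Omega$. Regard $x$ and $J$ as functions of $s$, write $J^+(s)=J(s+1)$, and put $\Delta=Sx-x$. Cauchy's estimates give
$$\|\Delta\|\lesssim1/n,\qquad\|J\|\lesssim\Lambda,\qquad\|J^+-J\|\lesssim\Lambda/n.$$
The remainder $\mathcal R(v)=F(v,\eta)-x-Jv$ vanishes at $v=0$. For $\|v\|,\|v'\|\le\rho$, it satisfies
$$\|\mathcal R(v)-\mathcal R(v')\|\lesssim\Lambda\max\{\|v\|,\|v'\|\}\,\|v-v'\|.\tag{6}$$

**Step 2: a right inverse of $I-JS$.** Let $E_z$ be multiplication by $(I-zJ(s))^{-1}$, and define $E_z^+$ in the same way from $J^+$. Take $\kappa=c/\Lambda$ with $c$ small. By Lemma 1(c) and a Neumann series, $E_z$ is holomorphic in $z$ within distance $2\kappa$ of $[0,1]$, and $\|E_z\|\le2C$ there.

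Let $\gamma$ be the positively oriented boundary of the $\kappa$-neighborhood of $[0,1]$, and set
$$W_0=\frac1{2\pi i}\oint_\gamma E_z(z-S)^{-1}dz .$$
Lemma 2 gives $\|W_0\|\lesssim\Lambda^2$. Using $SE_z=E_z^+S$ and $I-JS=(I-zJ)+J(z-S)$, we obtain
$$(I-JS)E_z(z-S)^{-1}=(z-S)^{-1}+JE_z-J(E_z^+-E_z)S(z-S)^{-1}.$$
Under $\frac1{2\pi i}\oint_\gamma$, the first term gives $I$ and the second gives $0$. Since $E_z^+-E_z=zE_z^+(J^+-J)E_z$, the third has norm $\lesssim\Lambda^4/n$.

Thus $(I-JS)W_0=I-\mathcal E$, with $\|\mathcal E\|\le\frac12$ when $C_1$ is large. The operator $W=W_0(I-\mathcal E)^{-1}$ satisfies $(I-JS)W=I$ and $\|W\|\lesssim\Lambda^2$.

**Step 3: the nonlinear equation.** On $\mathcal H$, consider the map
$$v\longmapsto W\big[J\Delta+\mathcal R(\Delta+Sv)\big].$$
We have $\|WJ\Delta\|\le C_2\Lambda^3/n$ for a constant $C_2$. Work on the closed ball of radius $2C_2\Lambda^3/n$. For large $C_1$, we have $\|\Delta+Sv\|\le\rho$ on this ball. By (6), the nonlinear term has norm $\lesssim\Lambda^9/n^2$ and Lipschitz constant $\lesssim\Lambda^6/n$. The map is therefore a contraction of the ball into itself.

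Apply $I-JS$ to the equation for its fixed point $v$. This gives
$$x+v=F(\Delta+Sv,\eta).$$
The symmetry $v(\bar s)=\overline{v(s)}$ is preserved by $S$, $J$ and $\mathcal R$. It is also preserved by $W_0$, because $\gamma$ is symmetric under conjugation, and hence by $W$. So the fixed point is real on the real axis. The points $u_j=x(\eta(j))+v(j)$ have the required properties. ∎

### A.4 Proof of Theorems 1 and 2

Take $n=\sqrt K$ and $\lambda=4LK^{-\delta/2}$, so that $\eta(j)=\eta_{K-1-j}$. Suppose the conditions of Proposition 1 hold.

For real $\eta\ge0$, the map $\Phi(\cdot,\eta)$ is globally $L\eta$-Lipschitz. Comparing (2) with the orbit $(u_j)$ therefore gives
$$\|\mu_K-u_0\|\le A_K\|\mu_0-u_K\|+\sum_{j=1}^KA_j\|\xi_{K-j}\|,$$
where
$$A_j=\prod_{i=0}^{j-1}L\eta(i)\le4^{-j}\Big(\frac{K^j}{j!}\Big)^\delta\le4^{-j}e^{\delta K}.$$
Here $\|\mu_0-u_K\|$ is bounded, and $A_K\le(e/4)^K$ because $\delta<1$. By (4), the sum has $L^2$ norm at most $K^{-1/2}/3$. Consequently,
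$$\big(\mathbb E\|\mu_K-x_\lambda\|^2\big)^{1/2}=O(\Lambda^3/\sqrt K).\tag{7}$$

In Theorem 1, $\Lambda$ is fixed and $\delta\to0$. Proposition 1 applies for large $K$, and (7) is the claim.

In Theorem 2, use the uniform constants of Lemma 1 and put $\delta_0=\min\{1/12,2\vartheta/\pi\}$. Then $\Lambda=O(K^{1/24})$ uniformly in $\delta\le\delta_0$. Proposition 1 applies for large $K$, and (7) is $O(K^{-3/8})$. By (5) and smoothness,
$$f^*-f(\mu_K)\le LR^2K^{-\delta/2}+\lambda R\|\mu_K-x_\lambda\|+\tfrac L2\|\mu_K-x_\lambda\|^2 .$$
The last two terms have expectation $O(K^{-3/8})$. For large $K$, this is at most $LR^2K^{-1/24}\le LR^2K^{-\delta/2}$. ∎

## Appendix B: Proofs for Section 6

### B.1 Proof of Theorem 3

Write $e_i=\theta-\mu_i$, so that $e_0>\frac18$. Partition the set $\{\theta:|e_K|\le u\}$ according to the last index $k<K$ with $|e_k|>\frac18$.

On a nonempty part, $\mu_{i+1}\ge\frac38$ for $k\le i<K$. Since $|f_\theta'|\le\frac18$, this forces $|\eta_i|\ge3$ for these $i$. Also $\mu_{k+1}=|\eta_k|/8$ throughout the part.

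Take $\theta,\theta'$ in the same part, and put $D_i=e_i(\theta)-e_i(\theta')$. Then
$$D_{k+1}=\theta-\theta',\qquad D_{i+1}=\theta-\theta'-\eta_iD_i\quad(k<i<K).$$
By induction, $|D_{i+1}|\ge2|D_i|$. Since $|D_K|\le2u$, the part has diameter at most $2u\,2^{-(K-1-k)}$.

The total measure is at most $4u$, which proves the probability bound. The optimality gap is at least $\frac12\min\{|e_K|,\frac18\}^2$, so its mean is at least $\int_0^{1/8}4u^2du=1/384$.

Finally, by Fatou's lemma, the set of $\theta$ on which a sequence of outputs converges to $\theta$ has measure at most $4u$ for every small $u$. ∎

### B.2 Auxiliary lemmas

**Lemma 3.** *Let $G$ be odd and holomorphic near the strip $|\operatorname{Im}\zeta|\le\pi/4$, with $|G|\le M$ on the strip. For $\tau>0$ and $j\ge1$, put*
$$\zeta_j=\frac{(j-\frac12)\pi}{\tau},\qquad\nu_j=\frac8{\pi^2(2j-1)^2},$$
*so that $\sum_j\nu_j=1$. Then*
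$$|G'(0)|\le\tau\sum_{j\ge1}\nu_j|G(\zeta_j)|+\frac{4M}{\pi\sinh(\pi\tau/4)} .$$

*Proof.* Integrate $G(\zeta)/(\zeta^2\cos\tau\zeta)$ around the rectangle with sides $\operatorname{Im}\zeta=\pm\pi/4$ and $\operatorname{Re}\zeta=\pm l\pi/\tau$. Let the integer $l$ tend to infinity. The vertical contributions vanish, because $|\cos\tau\zeta|\ge1$ there.

On the horizontal sides, $|\cos\tau\zeta|\ge\sinh(\pi\tau/4)$, which yields the last term. The residue at $0$ is $G'(0)$. The two residues at $\pm\zeta_j$ have total modulus at most $2|G(\zeta_j)|/(\tau\zeta_j^2)=\tau\nu_j|G(\zeta_j)|$. ∎

**Lemma 4.** *Let $q\ge1$ be an integer. Let $\xi\sim\mathcal N(0,V/B)$ in $\mathbb R^{q+3}$, where $V=I-ww^\top$ and $\|w\|\le1$. For every $a$,*
$$\mathbb E\|a+\xi\|^{-q}\le\min\{\|a\|^{-q},(eB/q)^{q/2}\}.$$

*Proof.* For $c>0$, let $\phi(x)=(c+\|x\|^2)^{-q/2}$. Since $\operatorname{tr}V\ge q+2$ and $V\preceq I$,
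$$\operatorname{tr}(V\nabla^2\phi)=q(c+\|x\|^2)^{-q/2-1}\Big[(q+2)\frac{x^\top Vx}{c+\|x\|^2}-\operatorname{tr}V\Big]\le0 .$$
Itô's formula gives $\mathbb E\phi(a+\xi)\le\phi(a)$. Letting $c\downarrow0$ proves the first bound.

For the second, project onto a $(q+2)$-dimensional subspace orthogonal to $w$. The projected noise is isotropic, and centering a Gaussian maximizes the probability of each ball about the origin [13]. Hence
$$\mathbb E\|a+\xi\|^{-q}\le B^{q/2}\,\mathbb E\chi_{q+2}^{-q}=\frac{(B/2)^{q/2}}{\Gamma(q/2+1)}\le(eB/q)^{q/2}.\qquad∎$$

### B.3 Proof of Theorem 4(i)

Rescale $f$ so that $L=1$. For a quadratic, accuracy $\varepsilon$ means
$$\|H^{1/2}(x^*-\mu_K)\|\le R/\omega.\tag{8}$$

**The objective.** Put
$$r=1-1/\omega,\quad\tau=\omega-11,\quad m=\lceil\omega^2\rceil,\quad q=\lceil\omega^6\rceil,\quad N=e^{\pi\omega/2}.$$
With $\zeta_j,\nu_j$ from Lemma 3, let $z_j=r\tanh\zeta_j$. Set $\nu_j'=\nu_j$ for $j<m$, and $\nu_m'=\sum_{j\ge m}\nu_j$.

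The objective has two blocks. The first has $H_1=\operatorname{diag}(z_1^2,\dots,z_m^2)$ and $x_j^*=R\sqrt{\nu_j'}$. The second has $H_2=I_{q+3}$ and maximizer $0$. Superscripts denote blocks.

**Feedback cannot cancel the noise.** Let $v_l$ be the second block of the batch average in round $l$. Then
$$v_{l+1}=-\eta_lv_l+\xi_{l+1}^{(2)},\qquad\mu_K^{(2)}=-\eta_{K-1}v_{K-1}.$$
By (1), each $\xi_l^{(2)}$ has the conditional law assumed in Lemma 4.

Fix $k$. On the event $\{k<K\}$, define
$$Y_l=\Big(\frac{|\eta_k\cdots\eta_{l-1}|}{\sqrt{B_k}\,\|v_l\|}\Big)^q\qquad(k\le l<K),$$
and keep $Y_l$ constant afterward. Set $Y_l=0$ outside this event, which is determined before batch $k$ is drawn.

The first bound of Lemma 4 makes $(Y_l)$ a nonnegative supermartingale. The second gives $\mathbb EY_k\le(e/q)^{q/2}$. By Markov's inequality, its final value exceeds $(3/\sqrt q)^q$ with probability at most $(\sqrt e/3)^q$.

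Gaussian concentration also gives $\|\xi_k^{(1)}\|\le3\omega/\sqrt{B_k}$, except with probability $e^{-\omega^2/2}$. Since $K\le N$, a union bound shows that, for large $\omega$, with probability at least $1-e^{-\omega}$,
$$|c_{K-k}|\le3\sqrt{B_k/q}\,\|\mu_K^{(2)}\|,\qquad\|\xi_k^{(1)}\|\le3\omega/\sqrt{B_k}\qquad\text{for all }k<K.\tag{9}$$
It remains to show that (8) and (9) cannot both hold.

**Constraints on the polynomial.** Suppose that both hold. Then $\|\mu_K^{(2)}\|\le R/\omega$. For large $\omega$, all coefficients, including $c_0$, satisfy
$$|c_j|\le A:=3R\omega^{-4}e^{\pi\omega/4}.$$
The noise term in the first block of (3) obeys
$$\Big\|\sum_{j=1}^Kc_jH_1^{j+1/2}\xi_{K-j}^{(1)}\Big\|\le\frac{9R}{\sqrt q}\sum_{j\ge1}r^{2j}\le\frac{9R}{\omega^2}.$$
Put $P(z)=zp(z^2)$. By (3), (8) and Cauchy–Schwarz,
$$\sum_{j=1}^m\nu_j'|P(z_j)|\le\Big(\sum_{j=1}^m\nu_j'P(z_j)^2\Big)^{1/2}\le\frac1\omega+\frac9{\omega^2}.$$

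**Contradiction.** On $|z|\le r$, we have $|P|\le A\omega$ and $|P'|\le A\omega^2$. For $j>m$, we have $|z_j-z_m|\le2e^{-2\zeta_m}\le2e^{-\pi\omega}$.

Apply Lemma 3 to $G(\zeta)=P(r\tanh\zeta)$. We may take $M=A\omega$, since $|\tanh\zeta|\le1$ on the strip. As $G'(0)=r$,
$$1-\frac1\omega\le\tau\Big(\frac1\omega+\frac9{\omega^2}\Big)+2A\omega^3e^{-\pi\omega}+\frac{4A\omega}{\pi\sinh(\pi\tau/4)}\le1-\frac2\omega+O(\omega^{-3}).$$
This is false for large $\omega$. ∎

### B.4 Proof of Theorem 4(ii)

Again take $L=1$ and $r=1-1/\omega$. Now put $\tau=(\omega+3)/r=\omega+O(1)$ and $K=\lceil\omega^2\rceil$.

On the unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. Hence
$$\sin(\tau\operatorname{artanh}z)=\sum_{j\ge0}a_jz^{2j+1},\qquad a_0=\tau,\qquad|a_j|\le e^{\pi\tau/4}.$$
The series $p_\infty(h)=\tau^{-1}\sum_ja_jr^{2j}h^j$ has constant term $1$. On $[0,1]$,
$$\sqrt h\,|p_\infty(h)|=\frac{|\sin(\tau\operatorname{artanh}(r\sqrt h))|}{\tau r}\le\frac1{\omega+3}.$$
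Its tail beyond degree $K$ is at most $e^{\pi\tau/4-2\omega}$ on this interval, which is exponentially small.

Truncate the series, and slightly perturb any zero coefficients. This gives a real polynomial $p$ of degree $K$ with
$$c_0=1,\qquad0<|c_j|\le e^{\pi\tau/4},\qquad\max_{0\le h\le1}\sqrt h\,|p(h)|\le\frac1{\omega+2}.$$
Use $\eta_{K-j}=-c_j/c_{j-1}$ and the constant batch size $B=\lceil dK\omega^5e^{\pi\tau/2}/R^2\rceil$. The total number of samples is $KB=O(d\omega^9e^{\pi\omega/2})$.

The errors $\xi_k$ are martingale differences, so
$$\mathbb E\Big\|\sum_{j=1}^Kc_jH^{j+1/2}\xi_{K-j}\Big\|^2\le\frac{dKe^{\pi\tau/2}}B\le\frac{R^2}{\omega^5}.$$
With probability at least $1-1/\omega$, this noise term has norm at most $R/\omega^2$. For $\omega\ge2$ we have $1/(\omega+2)+1/\omega^2\le1/\omega$, so (3) gives (8). ∎
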